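\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Q}{Q^{\sigma,\gamma}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Learning Equilibria with Quasi-Hyperbolic Discounting: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasi-Hyperbolic (QH) discounting describes an agent who gives extra weight to the present. Such an agent may abandon its own optimal plan, but it gains nothing by leaving a Markov Perfect Equilibrium (MPE). Eshwar, Motwani, Roy, and Thoppe proposed a model-free critic-actor algorithm for this setting, and their main theorem says that its limit, when there is one, is an MPE. Their argument goes through two-timescale stochastic approximation and a differential inclusion. In this work, we prove the whole theorem by summing each of the two update rules. The noise is handled by one variance bound and Fatou's lemma, so no martingale limit theorem is needed either. The proof also shows that the stepsizes need not be monotone, square-summable, or on separate timescales.
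\end{abstract}

\section{Introduction}
\label{sec:intro}

A Reinforcement Learning (RL) agent must decide how to weigh later rewards against earlier ones. The usual weights are $1,\gamma,\gamma^2,\ldots$ Quasi-Hyperbolic (QH) discounting \cite{laibson,phelps} uses $1,\sigma\gamma,\sigma\gamma^2,\ldots$ instead, with $\sigma<1$ expressing a preference for the present. The agent's successive selves then disagree about which plan is best. A Markov Perfect Equilibrium (MPE) settles this disagreement: it is a stationary policy that each self finds optimal, given that all later selves follow it \cite{nowak}.

An MPE may have to randomize. Take the two-state example from \cite{nowak} that is worked out in \cite[Fig.~1]{emrt}. Neither of its deterministic stationary policies is an MPE. However, tossing a fair coin between the two actions at the first state is an MPE, since both actions then have Q-value $18$.

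Eshwar, Motwani, Roy, and Thoppe \cite{emrt} gave a model-free algorithm for seeking an MPE, based on the critic-actor scheme of \cite{bbg}. Their main theorem has three parts: the critic is bounded, the actor becomes greedy against a frozen critic, and any limit of the pair consists of an MPE and its Q-value function. They outline direct arguments for the first two parts. For the third, they appeal to two-timescale theory \cite{bbg,borkar,rb,yb}, by which the slow critic tracks a Differential Inclusion (DI). Set-valued dynamics enter because the greedy policy jumps where two Q-values tie, and randomized MPEs such as the one above sit exactly at these ties.

Our goal is a short and complete proof of all three parts. The outline in \cite{emrt} is the only earlier argument for this theorem that we know of. Later work treats other algorithms, such as Q-learning for precommitted agents \cite{eshwar} and entropy-regularized policy iteration \cite{caowang}.

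Our contribution is to show that the two updates can be analyzed separately, in discrete time, with no comparison of their speeds. Summing the actor's update shows that the limiting policy is greedy for the limiting critic. Summing the critic's update shows that the limiting critic is that policy's Q-value function. Together, these two facts are the definition of an MPE. We use no result from \cite{emrt} or from the theory of stochastic approximation.

The individual ideas have precedents. The induction that bounds the critic is the one for Q-learning in \cite{gosavi}, as \cite{emrt} already suggests. Our change of variable comes from the decomposition of QH values into immediate and exponentially discounted parts, which appears in \cite{emrt,eshwar}. Comparing the cumulative scores of two actions is the standard way to show that limits of exponential-weights learning are Nash equilibria; see Mertikopoulos and Sandholm \cite{ms}. Stepsize-weighted averaging is used for a similar purpose, together with a martingale strong law, by Mertikopoulos and Zhou \cite{mz}. See also \cite{wck} on weighted averages of the noise in stochastic approximation.

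\section{Setup, Goal, Algorithm, and Main Results}
This section fixes the notation, recalls the algorithm of \cite{emrt}, and states the theorem in the form that we prove.

\subsection{Setup and Goal}
Consider a Markov Decision Process (MDP) with finite state space $\cS$, finite action space $\cA$, transition kernel $\cP$, reward vector $r\in\bR^{\cS\times\cA}$, and discount parameters $\sigma,\gamma\in[0,1)$. We write $z=(s,a)$ for a state-action pair and $\|\cdot\|$ for the maximum norm. A stationary policy $\pi$ induces the stochastic matrix
\[
P_\pi\big((s,a),(s',a')\big):=\cP(s'|s,a)\,\pi(a'|s').
\]
The vector of expected rewards $k$ steps ahead is $P_\pi^k r$. Hence, the QH Q-value function of $\pi$ is
\begin{equation}
\label{e:Q}
\Q_\pi=r+\sigma\sum_{k\ge1}\gamma^kP_\pi^k r.
\end{equation}

For $W\in\bR^{\cS\times\cA}$, let $\lambda(W)$ be the closed set of policies that are greedy for $W$, i.e., those with $\pi(a|s)=0$ whenever $W(s,a)<\max_b W(s,b)$. A policy $\pi$ is an MPE if, at every $s$, the distribution $\pi(\cdot|s)$ maximizes $\langle\nu,\Q_\pi(s,\cdot)\rangle$ over all distributions $\nu$ on $\cA$. Equivalently,
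\begin{equation}
\label{e:MPE}
\pi\in\lambda(\Q_\pi).
\end{equation}
We want to verify \eqref{e:MPE} for limits of the following algorithm.

\subsection{MPE-learning Algorithm}
Algorithm~1 of \cite{emrt} maintains a critic $W_n$ and an actor $\theta_n$, starting from arbitrary fixed $W_0,\theta_0\in\bR^{\cS\times\cA}$. Its policy at time $n$ is $\pi_n(\cdot|s):=\operatorname{softmax}(\theta_n(s,\cdot))$. Let $\cF_n$ be the history before the samples of step $n$ are drawn. For each pair $z$, the algorithm samples a successor pair $z'_n$ whose law given $\cF_n$ is $P_{\pi_n}(z,\cdot)$. It then sets
\begin{multline}
\label{e:critic}
W_{n+1}(z)=W_n(z)+\alpha_n\big[r(z)-(1-\sigma)\gamma\, r(z'_n)\\
+\gamma W_n(z'_n)-W_n(z)\big]
\end{multline}
and
\begin{multline}
\label{e:actor}
\theta_{n+1}(s,a)=\theta_n(s,a)\\
+\beta_n\big[W_n(s,a)-\langle\pi_n(\cdot|s),W_n(s,\cdot)\rangle\big].
\end{multline}

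\subsection{Main Results}
The rewards are bounded because the MDP is finite, so one assumption suffices.
\begin{itemize}
\item[$\cA_1$.] \textbf{Stepsizes:} The deterministic sequences $(\alpha_n)$ and $(\beta_n)$ satisfy $0<\alpha_n\le1$, $\beta_n>0$, and $\sum_n\alpha_n=\sum_n\beta_n=\infty$.
\end{itemize}

\begin{theorem}
\label{th:main}
Under $\cA_1$, the following hold.
\begin{enumerate}
\item[(i)] On every sample path, $\sup_n\|W_n\|\le C$, where $C$ is a finite deterministic constant.
\item[(ii)] If \eqref{e:actor} is driven by any sequence $W_n\to W$, in particular by $W_n\equiv W$, then the distance from $\pi_n$ to $\lambda(W)$ tends to $0$.
\item[(iii)] Almost surely on the event that $(W_n,\pi_n)$ converges, its limit $(W^*,\pi^*)$ satisfies $W^*=\Q_{\pi^*}$, and $\pi^*$ is an MPE.
\end{enumerate}
\end{theorem}

\begin{remark}
This contains \cite[Theorem~1]{emrt}. That result assumes, in addition, that the stepsizes decrease, $\beta_0\le1$, $\sum_n(\alpha_n^2+\beta_n^2)<\infty$, and $\alpha_n/\beta_n\to0$, and it states (ii) only for a constant critic. In (iii), the limit may be random and need not be isolated, and the event of convergence may have any probability. The qualifier ``almost surely'' is implicit in \cite{emrt} and cannot be removed; see Section~\ref{sec:examples}.
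\end{remark}

\section{Our Proof Design}
\label{sec:design}
We briefly explain which steps of the earlier argument disappear, and why. The route in \cite{emrt} first freezes the critic and solves for the actor. It next uses $\alpha_n/\beta_n\to0$ to carry this information over to the moving critic. Finally, it relates the critic's iterates to solutions of the DI
\[
\dot W\in\big\{r+\gamma P_\pi\big(W-(1-\sigma)r\big)-W:\ \pi\in\lambda(W)\big\}.
\]

For identifying a limit, two observations replace these steps. Firstly, if the critic converges, then every strict inequality between its limiting entries holds, with a fixed margin, from some time on. The actor's argument needs only this margin. Thus, a convergent critic is as good as a frozen one, whatever the relative speeds.

Secondly, the critic's mean increment is continuous in the pair $(W,\pi)$. It becomes set-valued only after $\pi$ is replaced by $\lambda(W)$. We keep $\pi_n$ in place, so the mean increments converge whenever the iterates do, and ties need no attention. Their limit must be zero, since the critic is bounded and the noise averages out.

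The same computation gives the following by-product, which is not needed for Theorem~\ref{th:main}. It makes no assumption on the convergence of the actor.

\begin{proposition}
\label{prop:critic}
Under $\cA_1$, almost surely on the event that $(W_n)$ converges, its limit is the QH Q-value function of some MPE.
\end{proposition}

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{th:main}.(i)]
Put $V_n:=W_n-(1-\sigma)r$. Then \eqref{e:critic} becomes
\begin{equation}
\label{e:V}
V_{n+1}(z)=(1-\alpha_n)V_n(z)+\alpha_n\big[\sigma r(z)+\gamma V_n(z'_n)\big].
\end{equation}
Let $B:=\max\{\|V_0\|,\ \sigma\|r\|/(1-\gamma)\}$. If $\|V_n\|\le B$, the right side of \eqref{e:V} is a convex combination of two numbers in $[-B,B]$. By induction, $\|V_n\|\le B$ for all $n$, and so $\|W_n\|\le B+\|r\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}.(ii)]
Fix $s$, pick $b\in\argmax W(s,\cdot)$, and let $a$ satisfy $W(s,a)<W(s,b)$. The inner product in \eqref{e:actor} is the same for $a$ and $b$. Therefore,
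\begin{multline*}
\theta_n(s,a)-\theta_n(s,b)=\theta_0(s,a)-\theta_0(s,b)\\
+\sum_{k<n}\beta_k\big[W_k(s,a)-W_k(s,b)\big].
\end{multline*}
The bracket has a negative limit and $\sum_k\beta_k=\infty$, so the sum tends to $-\infty$. Hence,
\begin{equation}
\label{e:vanish}
\pi_n(a|s)\le\frac{\pi_n(a|s)}{\pi_n(b|s)}=e^{\theta_n(s,a)-\theta_n(s,b)}\to0.
\end{equation}
Moving the vanishing mass of all such actions to $b$, at each state, turns $\pi_n$ into a member of $\lambda(W)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}.(iii)]
Write \eqref{e:V} as $V_{k+1}-V_k=\alpha_k(D_k+\xi_k)$, where
\begin{align*}
D_k&:=\sigma r+\gamma P_{\pi_k}V_k-V_k,\\
\xi_k(z)&:=\gamma V_k(z'_k)-\gamma(P_{\pi_k}V_k)(z).
\end{align*}
Summing over $k<n$ and dividing by $t_n:=\sum_{k<n}\alpha_k$ gives
\begin{equation}
\label{e:avg}
X_n:=\frac1{t_n}\sum_{k<n}\alpha_k\xi_k=\frac{V_n-V_0}{t_n}-\frac1{t_n}\sum_{k<n}\alpha_kD_k.
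\end{equation}

Fix $z$. The variable $\xi_k(z)$ is $\cF_{k+1}$-measurable, with $|\xi_k(z)|\le2B$ and $\bE[\xi_k(z)|\cF_k]=0$. Thus, $\bE[\xi_j(z)\xi_k(z)]=0$ for $j<k$. Since $\alpha_k^2\le\alpha_k$,
\begin{equation}
\label{e:var}
\bE\big[X_n(z)^2\big]\le\frac{4B^2}{t_n^2}\sum_{k<n}\alpha_k^2\le\frac{4B^2}{t_n}\to0.
\end{equation}
By Fatou's lemma, $\liminf_n\sum_zX_n(z)^2=0$ almost surely. That is, on almost every path, some subsequence of $(X_n)$ tends to $0$.

Take any such path on which $(W_n,\pi_n)\to(W^*,\pi^*)$, and put $V^*:=W^*-(1-\sigma)r$. Then
\[
D_k\to D:=\sigma r+\gamma P_{\pi^*}V^*-V^*.
\]
As $t_n\to\infty$, the weighted averages of $(D_k)$ in \eqref{e:avg} also tend to $D$, while $(V_n-V_0)/t_n\to0$. So $X_n\to-D$, which forces $D=0$. In other words,
\begin{equation}
\label{e:fixed}
V^*=\sigma r+\gamma P_{\pi^*}V^*.
\end{equation}
Since $\gamma<1$ and $P_{\pi^*}$ is stochastic, iterating \eqref{e:fixed} yields $V^*=\sigma\sum_{k\ge0}\gamma^kP_{\pi^*}^kr$. Adding $(1-\sigma)r$ and comparing with \eqref{e:Q}, we get $W^*=\Q_{\pi^*}$. Finally, (ii) gives $\pi^*\in\lambda(W^*)=\lambda(\Q_{\pi^*})$, which is \eqref{e:MPE}.
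\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\begin{proof}[Proof of Proposition~\ref{prop:critic}]
Take a path on which $W_n\to W^*$ and a subsequence of $(X_n)$ tends to $0$, and define $V^*$ as above. By compactness, we can refine the subsequence so that $\bar\pi_n:=t_n^{-1}\sum_{k<n}\alpha_k\pi_k$ converges along it to a policy $\pi^*$. Because $V_k\to V^*$ and $P_\pi$ is stochastic and linear in $\pi$,
\[
\frac1{t_n}\sum_{k<n}\alpha_kD_k=\sigma r+\gamma P_{\bar\pi_n}V^*-V^*+o(1).
\]
Passing to the limit in \eqref{e:avg} along the subsequence gives \eqref{e:fixed}, and hence $W^*=\Q_{\pi^*}$. By \eqref{e:vanish}, $\bar\pi_n(a|s)\to0$ whenever $a\notin\argmax W^*(s,\cdot)$. So $\pi^*\in\lambda(W^*)$, and $\pi^*$ is an MPE.
\end{proof}

\section{Examples}
\label{sec:examples}
Three small MDPs show that Theorem~\ref{th:main}.(iii) needs both divergence conditions in $\cA_1$, as well as the exceptional null set.

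Suppose first that $\sum_n\alpha_n<\infty$. Take one state, one action, $r=0$, $\gamma=1/2$, and $W_0=1$. Then $W_n=\prod_{k<n}(1-\alpha_k/2)$ has a positive limit, although the Q-value is $0$.

Suppose next that $\sum_n\beta_n<\infty$. Take one state, two actions with rewards $0$ and $1$, $\gamma=0$, and $W_0=r$. Then $W_n\equiv r$, and the gap between the two entries of $\theta_n$ has a finite limit. The limiting policy gives the worse action positive probability, so it is not an MPE.

Lastly, take any stepsizes and any $\sigma,\gamma\in(0,1)$. Let there be one action and two states with rewards $0$ and $1$, let all transitions be uniform, and let $W_0=r$. On the probability-zero path where every sampled successor is the state with reward $0$, we have $W_n\equiv r$. Yet the Q-value exceeds $r$ by $\sigma\gamma/(2(1-\gamma))$ at both states.

\section{Conclusion and Future Directions}
We have proved the main theorem of \cite{emrt}, under weaker stepsize conditions, from one induction, two telescoping sums, and one variance bound. Like the original, our result identifies limits and does not assert that they exist. Timescale separation is irrelevant to this identification, but it may well matter for convergence. Finding conditions that guarantee convergence, especially to a randomized MPE, is a natural next step, as is the study of asynchronous updates.

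\end{document}
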